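\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\oO}{\overline{\Omega}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf A short proof of an observability estimate for the wave equation with variable coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the internal observability estimate of Fu and Liao for the Dirichlet wave equation with $C^2$ principal coefficients $h^{jk}(x)$, a bounded potential and Lipschitz first order coefficients. We keep their geometric hypothesis, the existence of a suitable convex function, and the waiting time and observation region attached to that function. The observability constant drops from $C\exp(\exp(Cr))$ to $C\exp(Cr^2)$, where $r$ is the size of the lower order coefficients. The proof applies one Carleman estimate for the wave operator to an exponentially damped time primitive of the solution. It needs no ultra-hyperbolic equation, no duality argument and no cut-off of the solution.
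\end{abstract}

\noindent{\bf Mathematics Subject Classification}. 93B07, 93B05, 35L05

\medskip
\noindent{\bf Key Words}. Internal observability, wave equation, Carleman estimate, damped primitive.

\section{Introduction}

Let $\Omega\subset\R^n$ be a bounded domain whose boundary $\Gamma$ is of class $C^2$, with outer unit normal $\nu$. For $T>0$ write $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\Gamma$. All functions are real. Fix a matrix $h=(h^{jk})\in C^2(\oO;\R^{n\times n})$ which is symmetric and positive definite on $\oO$, and set
\[
Lu=\sum_{j,k=1}^n(h^{jk}u_{x_j})_{x_k},\qquad P=\partial_t^2-L .
\]
We study the equation
\begin{equation}\label{eq}
\begin{cases}
Pw=qw+\sum_{k=1}^n q_1^kw_{x_k}+q_2w_t&\text{in }Q,\\
w=0&\text{on }\Sigma,\\
w(0)=w_0,\quad w_t(0)=w_1&\text{in }\Omega,
\end{cases}
\end{equation}
under the assumption
\begin{equation}\label{r}
r=\max\Big\{|q|_{L^\infty(Q)},\ \max_k|q_1^k|_{W^{1,\infty}(Q)},\ |q_2|_{W^{1,\infty}(Q)}\Big\}<\infty .
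\end{equation}
Each pair $(w_0,w_1)\in L^2(\Omega)\times H^{-1}(\Omega)$ determines a unique weak solution $w\in C([0,T];L^2(\Omega))\cap C^1([0,T];H^{-1}(\Omega))$. An observability estimate from a set $\cK\subset Q$ is an inequality
\begin{equation}\label{obs}
|w_0|_{L^2(\Omega)}^2+|w_1|_{H^{-1}(\Omega)}^2\le \mathcal C(r)\int_{\cK}w^2\,dxdt
\end{equation}
valid for all such pairs.

Carleman estimates apply most naturally to functions in $H^1(Q)$, while $w$ lies only in $L^2(Q)$. Two methods have been used to bridge this gap. The first passes to $\int_s^tw(t',x)\,dt'$, which solves an ultra-hyperbolic equation in $(t,s,x)$. For $h=I_n$ and $q_1^k=q_2=0$, Zhang \cite{Z} obtained \eqref{obs} in this way, with $\cK$ a cylinder over a neighborhood of part of $\Gamma$. For $h=I_n$ and smooth lower order coefficients, Jena \cite{J} reduced $\cK$ to the part of this cylinder outside a light cone, building on the boundary estimates of Shao \cite{S}. For variable $h$, Fu and Liao \cite{FL} shortened the waiting time and reduced the region further, with $\mathcal C(r)=C\exp(\exp(Cr))$.

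The second method derives an $L^2$ Carleman estimate by duality, through an auxiliary optimal control problem; see Imanuvilov \cite{I} and Fu, Yong and Zhang \cite{FYZ}. For systems with a potential but no first order terms, Fu, Liao and L\"u \cite{FLL} used it to reach a constant of order $\exp(C|q|_{L^\infty}^{2/3})$, which is better than ours in that case. It is also the method of the recent paper \cite{LLZZ}.

We prove the theorem of Fu and Liao, with $\mathcal C(r)=Ce^{Cr^2}$, by solving an ordinary differential equation instead:
\[
z_t+az=w .
\]
Here $a$ is a fixed multiple of the Carleman parameter. For a suitable initial value, $z$ has finite energy and $Pz\in L^2(Q)$. With $a=0$ this is a classical device (see \cite{L}). Its drawback is that $z(0)$ solves an elliptic problem on all of $\Omega$, so the observation of $w$ does not control $z$. Once the damping exceeds the growth rate of the Carleman weight, however, $z(0)$ contributes only a negligible error, and $w$ controls $z$ in the weighted norm at each point $x$ separately.

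The geometry is handled by the weight alone. We flatten the weight inside the observed set, and we choose the multiplier so that the coefficient of $|\nabla z|^2$ is positive everywhere. This removes three further parts of the proof in \cite{FL}: the cut-off of the solution, the two auxiliary gradient estimates (Step 5 there), and the estimate of $w_t$ in terms of $w$ (Lemma 3.3 there).

Several ingredients are borrowed. The weighted computation in Lemma \ref{Lid} is the standard one (see \cite{FYZ,FLZ}). Weights that have the favorable sign on the whole boundary and may degenerate in the observed set are familiar from Fursikov and Imanuvilov \cite{FI}. Huang, Imanuvilov and Yamamoto \cite{HIY} avoid cut-offs by keeping the terms at the end times, as we do. Finally, $(\partial_t+a)^{-1}$ is an elementary analogue of the parameter dependent Fourier multipliers used to shift Carleman estimates in the Sobolev scale, for instance in \cite{DKSU}.

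Section 2 states the results, and Section 3 contains a pointwise inequality and the energy estimate. The two theorems are proved in Sections 4 and 5.

\section{Statement of the main results}

We write
\[
\tau=t-T/2,\qquad \ip{\xi}{\eta}=\sum_{j,k=1}^nh^{jk}\xi_j\eta_k,\qquad |\xi|_h^2=\ip{\xi}{\xi},\qquad \partial_\nu u=\ip{\nabla u}{\nu},
\]
where $\nabla$, like $\dv$ below, acts in $x$ only. To $d\in C^2(\oO)$ we attach the quadratic form
\[
H_d(\xi)=\sum_{j,k,j',k'=1}^n\Big[2h^{jk'}(h^{j'k}d_{x_{j'}})_{x_{k'}}-h^{jk}_{x_{k'}}h^{j'k'}d_{x_{j'}}\Big]\xi_j\xi_k .
\]

\begin{condition}\label{C}
The function $d\in C^2(\oO)$ satisfies, at every point of $\oO$,
\[
H_d(\xi)\ge4|\xi|_h^2\quad\text{for all }\xi\in\R^n,\qquad |\nabla d|_h^2\ge4d\ge0 .
\]
\end{condition}

Together with $d>0$, this is the hypothesis of \cite[Theorem 2.1]{FL}, namely Condition 2.1 and (2.6) of that paper. The model case is $h=I_n$ and $d=|x-x_0|^2$.

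Fix $0<\delta_0<\delta$ and $0<\delta_1<1/2$, and define
\begin{equation}\label{om}
\begin{gathered}
\Gamma_0=\{x\in\Gamma:\partial_\nu d>0\},\qquad
\omega_0=\{x\in\Omega:\operatorname{dist}(x,\Gamma_0)<\delta_0\},\\
\omega=\{x\in\Omega:\operatorname{dist}(x,\Gamma_0)<\delta\},\qquad
Q_\omega=(0,T)\times\omega,\qquad F=\overline{\Omega\setminus\omega}.
\end{gathered}
\end{equation}
As in \cite{FL}, $\omega$ is a proper subset of $\Omega$. Put $R_1(d)=\max_F\sqrt d$ and
\begin{equation}\label{K}
\cK(d)=\{(t,x)\in Q: x\in\omega_0,\ |\tau|<\delta_1T\}\cup\{(t,x)\in Q: x\in\omega\setminus\omega_0,\ \tau^2<d(x)\}.
\end{equation}
The letter $C$ stands for positive constants that depend only on the fixed data $\Omega$, $h$, $T$, $d$, $\delta$, $\delta_0$, $\delta_1$ (and $\tilde d$ in Theorem \ref{T2}). They never depend on $w$, on the lower order coefficients, or on the parameter $\lambda$ used below.

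\begin{theorem}\label{T1}
Assume \eqref{r}. Let $d$ satisfy Condition \ref{C} and be positive on $\oO$, and let $T>2R_1(d)$. Then every weak solution of \eqref{eq} satisfies
\[
|w_0|_{L^2(\Omega)}^2+|w_1|_{H^{-1}(\Omega)}^2\le Ce^{Cr^2}\int_{\cK(d)}w^2\,dxdt .
\]
\end{theorem}

Since $Cr^2\le\exp(\sqrt{2C}\,r)$, this gives the estimate of \cite[Theorem 2.1]{FL}.

\begin{remark}\label{R}
In \cite{FL}, $R_1$ is the maximum of $\sqrt d$ over $\oO\setminus\omega\supset F$, and the time condition is written $T>T_*=2\inf R_1$, with an infimum over admissible functions. We read it as it is used in the proof there (Section 4, Step 2): the function that defines the observation region satisfies $T>2R_1$.

Theorem \ref{T1} also covers an infimum over the admissible rescalings $d'=sd+s'$ of a fixed $d$. Indeed, if $T>2R_1(d')$, apply it to
\[
d''=\min\{1,s\}(d-\min d)+\min\{\min d,\min d'\}.
\]
This is a downward translate of $d$ or $d'$, it has the same $\Gamma_0$, and $0<d''\le\min\{d,d'\}$.

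An infimum over functions unrelated to $\omega$ cannot be intended. For the unit disc and $h=I_n$ it would give $T_*\le4$. But if $d=|x-(3,0)|^2$ and $\delta$ is small, the ray along the inscribed equilateral triangle with vertex $(-1,0)$ avoids $\overline\omega$ for a time greater than $5$. This excludes \eqref{obs} for $T=5$ (see \cite{Ra}).
\end{remark}

The same argument allows $d$ to vanish, as it does in the model case when $x_0\in\oO$. Following \cite{S,J,FL}, one then uses two functions.

\begin{theorem}\label{T2}
Assume \eqref{r}. Let $d$ and $\tilde d$ satisfy Condition \ref{C} and have no common zero in $\oO$. Define the sets \eqref{om} from $d$, and use the same sets in $R_1(\tilde d)$ and $\cK(\tilde d)$. Suppose that $\partial_\nu\tilde d\le0$ on $\Gamma\setminus\overline{\omega_0}$ and that $T>2\max\{R_1(d),R_1(\tilde d)\}$. Then every weak solution of \eqref{eq} satisfies
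\[
|w_0|_{L^2(\Omega)}^2+|w_1|_{H^{-1}(\Omega)}^2\le Ce^{Cr^2}\int_{\cK(d)\cup\cK(\tilde d)}w^2\,dxdt .
\]
\end{theorem}

\begin{remark}
Theorem 2.2 of \cite{FL} concerns a small translate $\tilde d=d(\cdot+\zeta)$, with observation on a neighborhood of the closure of $\cK(d)\cup\cK(\tilde d)$. Its proof also uses $\min_{\oO}(d+\tilde d)>0$, which we have made an explicit hypothesis.
\end{remark}

\section{Some preliminaries}

Let $b\in C^2(\oO)$, $\psi\in C^1(\oO)$, $\alpha\in(0,1)$ and $\lambda>0$. For $u\in H^2(Q)$ set
\begin{equation}\label{not}
\begin{gathered}
\phi=b-\alpha\tau^2,\qquad \theta=e^{\lambda\phi},\qquad v=\theta u,\\
X=2\alpha\tau\partial_t+\ip{\nabla b}{\nabla\,\cdot\,},\qquad m=2Xv+\psi v,\qquad \kappa=2\alpha+Lb-\psi,\\
A=|\nabla b|_h^2-4\alpha^2\tau^2,\qquad \Lambda=|\nabla v|_h^2-v_t^2-\lambda^2Av^2 .
\end{gathered}
\end{equation}

\begin{lemma}\label{Lid}
Almost everywhere in $Q$,
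\begin{equation}\label{pt}
\frac{(\theta Pu-\lambda\kappa v)^2}{4\lambda}\ge B+v\ip{\nabla\psi}{\nabla v}+(mv_t+2\alpha\tau\Lambda)_t+\dv(\Lambda h\nabla b-mh\nabla v),
\end{equation}
where
\[
B=H_b(\nabla v)-\kappa|\nabla v|_h^2+(\kappa-4\alpha)v_t^2+\lambda^2(XA+\kappa A)v^2 .
\]
Moreover, $XA=H_b(\nabla b)-16\alpha^3\tau^2$.
\end{lemma}

\begin{proof}
Differentiating $u=e^{-\lambda\phi}v$ gives $\theta Pu-\lambda\kappa v=(Pv-\lambda^2Av)+\lambda m$. Hence the left side of \eqref{pt} is at least
\[
m(Pv-\lambda^2Av)=(mv_t)_t-\dv(mh\nabla v)+\big[\ip{\nabla m}{\nabla v}-m_tv_t-\lambda^2Avm\big].
\]
The product rule gives
\begin{gather}
2\ip{\nabla Xv}{\nabla v}=X(|\nabla v|_h^2)+H_b(\nabla v),\label{H}\\
2(Xv)_tv_t=X(v_t^2)+4\alpha v_t^2,\qquad 2AvXv=X(Av^2)-(XA)v^2.\notag
\end{gather}
So the bracket equals
\[
X\Lambda+\psi\Lambda+H_b(\nabla v)-4\alpha v_t^2+\lambda^2(XA)v^2+v\ip{\nabla\psi}{\nabla v}.
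\]
Since $X\Lambda+\psi\Lambda=(2\alpha\tau\Lambda)_t+\dv(\Lambda h\nabla b)-\kappa\Lambda$, we obtain \eqref{pt}. Finally, \eqref{H} with $b$ in place of $v$ reads $X(|\nabla b|_h^2)=H_b(\nabla b)$, which gives the formula for $XA$.
\end{proof}

We give $H_0^1(\Omega)$ the norm $(\int_\Omega|\nabla u|_h^2)^{1/2}$ and $H^{-1}(\Omega)$ the dual norm. Put
\[
Y=\sum_{k=1}^nq_1^k\partial_{x_k}+q_2\partial_t,\qquad f=qw+Yw,
\]
\[
E(t)=|w(t)|_{L^2}^2+|w_t(t)|_{H^{-1}}^2,\qquad E_*=\max_{[0,T]}E .
\]
As usual, $L$ is extended by transposition to a map from $L^2(\Omega)$ to the dual $V'$ of $V=H^2(\Omega)\cap H_0^1(\Omega)$. A weak solution satisfies $Pw=f$ as a $V'$-valued distribution in $t$.

\begin{lemma}\label{Len}
We have $|f(t)|_{H^{-1}}\le Cr\sqrt{E(t)}$ for almost every $t$, and $E_*\le e^{Cr}E(t)$ for every $t\in[0,T]$.
\end{lemma}

\begin{proof}
Multiplication by $q_1^k(t)$ or $q_2(t)$ has norm at most $Cr$ on $H_0^1$, hence on $H^{-1}$. This gives the first bound. The free wave group is unitary on $L^2\times H^{-1}$, so Duhamel's formula gives $\sqrt{E(s)}\le\sqrt{E(t)}+Cr\big|\int_t^s\sqrt E\,\big|$ for all $s,t$. Gronwall's inequality gives the second bound.
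\end{proof}

\section{Proof of Theorem \ref{T1}}

Fix $\eps\in(0,\delta_1T]$; it will be specified in Step 5 in terms of the fixed data. Let $\lambda\ge1+r^2$, and write
\[
e(u)=u_t^2+|\nabla u|_h^2+\lambda^2u^2 .
\]
In Steps 1--4, the only properties of $d$ that we use are Condition \ref{C} and
\begin{equation}\label{used}
\partial_\nu d\le0\ \text{ on }\Gamma\setminus\overline{\omega_0},\qquad d<T^2/4\ \text{ on }F .
\end{equation}

\medskip
\noindent{\bf Step 1. The damped primitive.}
Put $a=3T\lambda$. Let $z_0\in H_0^1(\Omega)$ solve $(a^2-L)z_0=aw_0-w_1$, and define $z\in C^1([0,T];L^2)\cap C^2([0,T];H^{-1})$ by
\begin{equation}\label{z}
z_t+az=w,\qquad z(0)=z_0 .
\end{equation}
Since $z_{tt}=w_t-aw+a^2z$, we have, in $C([0,T];V')$,
\begin{equation}\label{ell}
(a^2-L)z=Pz-w_t+aw .
\end{equation}
In particular $Pz(0)=0$. Also $(\partial_t+a)Pz=Pw=f$, so
\[
Pz(t)=\int_0^te^{-a(t-s)}f(s)\,ds .
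\]
By Lemma \ref{Len} and $r\le\lambda$, it follows that $Pz\in C([0,T];H^{-1})$ and $|Pz(t)|_{H^{-1}}^2\le CE_*$.

The operator $a^2-L$ is injective from $L^2$ to $V'$, and it is an isomorphism from $H_0^1$ onto $H^{-1}$. Thus \eqref{ell} shows that $z\in C([0,T];H_0^1)$. Pairing \eqref{ell} with $z(t)$ and using the Cauchy--Schwarz inequality, we get
$|z|_{H_0^1}^2+a^2|z|_{L^2}^2\le|Pz-w_t|_{H^{-1}}^2+|w|_{L^2}^2$. Together with $z_t=w-az$, this gives
\begin{equation}\label{N}
\max_{[0,T]}\int_\Omega e(z)\,dx\le CE_* .
\end{equation}

\medskip
\noindent{\bf Step 2. The weight.}
Put $c=\eps^2/4$ and
\[
I=\{t:|\tau|<\eps/2\},\qquad \cK_\eps(d)=\cK(d)\cup\{(t,x)\in Q_\omega:|\tau|<\eps\}.
\]
We construct $b\in C^2(\oO)$ and $\alpha\in(0,1)$ such that, with $\phi=b-\alpha\tau^2$,
\begin{align}
&b=d\ \text{ near }F,\qquad \partial_\nu b\le0\ \text{ on }\Gamma,\label{w1}\\
&\phi\le c\ \text{ on }\{0,T\}\times\Omega\ \text{ and on }Q_\omega\setminus\cK_\eps(d),\label{w2}\\
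&\phi\ge2c\ \text{ on }I\times\{d\ge\eps^2\}.\label{w3}
\end{align}

The compact sets $F$ and $\overline{\omega_0}\cup\{d\ge T^2/4\}$ are disjoint. Choose a smooth $\beta:\oO\to[0,1]$ equal to $1$ near the first and to $0$ on the second, and let
\[
b_0=\beta d+(1-\beta)\eps^2 .
\]
Then $b_0\le T^2/4$. On $Q_\omega\setminus\cK_\eps(d)$ we have $\eps^2\le\tau^2$, and either $\beta=0$ or $d\le\tau^2$. Hence $b_0-\tau^2\le0$ on both sets in \eqref{w2}. On the set in \eqref{w3} we have $b_0-\tau^2\ge3c$.

It remains to correct the normal derivative. The set $S=\operatorname{supp}(1-\beta)$ is disjoint from $F$, and $\partial_\nu b_0=\partial_\nu d\le0$ on $\Gamma\setminus S$ by \eqref{used}. Take a $C^2$ defining function of $\Omega$, positive inside, and multiply it by a smooth nonnegative function equal to $1$ on $S$ and to $0$ near $F$. The product $\rho$ vanishes on $\Gamma$ and near $F$. It satisfies $\partial_\nu\rho\le0$ on $\Gamma$, strictly on the compact set $\Gamma\cap S$. Set
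\[
b=b_0+M^{-1}\sin(M^2\rho),\qquad \alpha=1-M^{-1}.
\]
On $\Gamma$ we have $\partial_\nu b=\partial_\nu b_0+M\partial_\nu\rho$, and $\phi\to b_0-\tau^2$ uniformly as $M\to\infty$. So \eqref{w1}--\eqref{w3} hold for some large $M$, which we now fix. Let $\theta=e^{\lambda\phi}$.

\medskip
\noindent{\bf Step 3. The Carleman estimate.}
We claim that, for $\lambda\ge C$, every $u\in C([0,T];H_0^1)\cap C^1([0,T];L^2)$ with $Pu\in L^2(Q)$ satisfies
\begin{equation}\label{car}
\int_Q\theta^2e(u)\le\frac C\lambda\int_Q\theta^2|Pu|^2+C\int_{Q_\omega}\theta^2(u_t^2+\lambda^2u^2)+Ce^{2c\lambda}\max_{[0,T]}\int_\Omega e(u).
\end{equation}
The projections onto the first $N$ Dirichlet eigenfunctions of $L$ commute with $P$ and map $u$ into $H^2(Q)$, and each term of \eqref{car} converges as $N\to\infty$. We may therefore assume that $u\in H^2(Q)$, and use the notation \eqref{not}.

Let $\sigma=1-\alpha$ and $\mu(x)=\min\{H_b(\xi):|\xi|_h=1\}$. The function $\mu$ is continuous on $\oO$, and $\mu\ge4$ on $F$. Take for $\psi$ a polynomial within $\sigma$ of the continuous function $2\alpha+Lb-\mu+2\sigma$. Then
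\[
\mu-3\sigma\le\kappa\le\mu-\sigma\quad\text{on }\oO .
\]
The upper bound gives, on all of $Q$,
\[
B\ge\sigma|\nabla v|_h^2-C(v_t^2+\lambda^2v^2).
\]
For $x\in F$ the lower bound gives $\kappa\ge4\alpha+\sigma$, while Condition \ref{C} and Lemma \ref{Lid} give $XA\ge4A$ and $A\ge4\phi$. Hence
\[
B\ge\sigma(|\nabla v|_h^2+v_t^2)+16c\lambda^2v^2\quad\text{on }G=\{(t,x)\in Q:x\notin\omega,\ \phi>c\}.
\]
These two bounds imply, with $c_0=\min\{\sigma,16c\}$,
\begin{equation}\label{low}
c_0\int_Qe(v)\le\int_QB+C\int_{Q\setminus G}(v_t^2+\lambda^2v^2).
\end{equation}

Now integrate \eqref{pt} over $Q$; the fluxes belong to $W^{1,1}(Q)$. On $\Sigma$ we have $v=v_t=0$ and $\nabla v$ is parallel to $\nu$. So the lateral flux is
\[
\Lambda\,\partial_\nu b-m\,\partial_\nu v=-|\nabla v|_h^2\,\partial_\nu b\ge0,
\]
by \eqref{w1}. Moreover, $|mv_t+2\alpha\tau\Lambda|\le Ce(v)$ and $\lambda\kappa^2v^2+|v\ip{\nabla\psi}{\nabla v}|\le C\lambda^{-1}e(v)$. Therefore
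\[
\int_QB\le\frac1\lambda\int_Q\theta^2|Pu|^2+\frac C\lambda\int_Qe(v)+C\sum_{t\in\{0,T\}}\int_\Omega e(v)\,dx .
\]
Insert this into \eqref{low} and absorb the middle term. Since $v=\theta u$,
\[
C^{-1}\theta^2e(u)\le e(v)\le C\theta^2e(u),\qquad v_t^2+\lambda^2v^2\le C\theta^2(u_t^2+\lambda^2u^2).
\]
Finally, $\theta\le e^{c\lambda}$ at $t=0,T$ and on $Q\setminus(G\cup Q_\omega)$. This proves \eqref{car}.

\medskip
\noindent{\bf Step 4. The right side of \eqref{car} for $u=z$.}
For fixed $x$ and $y\in H^1(0,T)$,
\[
\theta^2(y_t+ay)^2=\theta^2y_t^2+a(a-2\lambda\phi_t)\theta^2y^2+a(\theta^2y^2)_t .
\]
Here $a-2\lambda\phi_t\ge T\lambda$, because $|\phi_t|\le T$. Integrating and using \eqref{w2}, we get
\begin{equation}\label{ode}
\int_0^T\theta^2(y_t^2+\lambda^2y^2)\,dt\le C\int_0^T\theta^2(y_t+ay)^2dt+C\lambda e^{2c\lambda}y(0)^2 .
\end{equation}
We use this inequality twice. First take $y=z(\cdot,x)$ and integrate over $\omega$. By \eqref{z}, \eqref{N} and \eqref{w2},
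\begin{equation}\label{loc}
\begin{aligned}
\int_{Q_\omega}\theta^2(z_t^2+\lambda^2z^2)&\le C\int_{Q_\omega}\theta^2w^2+Ce^{2c\lambda}E_*\\
&\le Ce^{C\lambda}\int_{\cK_\eps(d)}w^2+Ce^{2c\lambda}E_* .
\end{aligned}
\end{equation}

Next, let $Y'$ be the operator obtained from $Y$ by differentiating its coefficients in $t$. Then $(\partial_t+a)Yz=Yw+Y'z$ in distributions. Leibniz's rule applies here because $z_t$ and $z_{x_k}$ lie in $C([0,T];L^2)\cap C^1([0,T];H^{-1})$, and multiplication by a function in $W^{1,\infty}(Q)$ preserves $H_0^1(Q)$. So $g=Pz-Yz\in C([0,T];H^{-1})$ solves
\[
g_t+ag=qw-Y'z\in L^2(Q),\qquad g(0)=-(Yz)(0)\in L^2(\Omega).
\]
Hence $g\in H^1(0,T;L^2)$, and in particular $Pz\in L^2(Q)$. Since $w=z_t+az$, we have the pointwise bound $|Yz|^2+|qw-Y'z|^2\le Cr^2e(z)$. Thus \eqref{ode} with $y=g(\cdot,x)$, together with \eqref{N}, gives
\begin{equation}\label{Pz}
\int_Q\theta^2|Pz|^2\le2\int_Q\theta^2\big(g^2+|Yz|^2\big)\le Cr^2\int_Q\theta^2e(z)+Cr^2e^{2c\lambda}E_* .
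\end{equation}

Insert \eqref{N}, \eqref{loc} and \eqref{Pz} into \eqref{car}. For $\lambda\ge C(1+r^2)$, the term $Cr^2\lambda^{-1}\int_Q\theta^2e(z)$ is absorbed. Using \eqref{Pz} once more, we obtain
\[
\int_Q\theta^2\big(e(z)+\lambda^{-1}|Pz|^2\big)\le Ce^{C\lambda}\int_{\cK_\eps(d)}w^2+Ce^{2c\lambda}E_* .
\]
By \eqref{w3}, this implies
\begin{equation}\label{key}
\int_{I\times\{d\ge\eps^2\}}\big(e(z)+\lambda^{-1}|Pz|^2\big)\le Ce^{C\lambda}\int_{\cK_\eps(d)}w^2+Ce^{-2c\lambda}E_* .
\end{equation}

\medskip
\noindent{\bf Step 5. Conclusion.}
Take $\eps=\min\{\delta_1T,\min_{\oO}\sqrt d\}>0$. Then $\cK_\eps(d)=\cK(d)$, and the integral on the left of \eqref{key} is over $I\times\Omega$. The identities $w=z_t+az$ and $w_t=Pz+Lz+az_t$ give, for almost every $t$,
\[
E(t)\le C\lambda^2\int_\Omega\big(e(z)+\lambda^{-1}|Pz|^2\big)dx .
\]
Integrate over $I$, and apply Lemma \ref{Len} and \eqref{key}:
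\[
E_*\le C\lambda^2e^{Cr+C\lambda}\int_{\cK(d)}w^2+C\lambda^2e^{Cr-2c\lambda}E_* .
\]
Choose $\lambda=C_1(1+r^2)$, with $C_1$ large and independent of $r$. Then the last term is at most $E_*/2$, and so
\[
E(0)\le E_*\le Ce^{Cr^2}\int_{\cK(d)}w^2 .
\]
This proves Theorem \ref{T1}. \qed

\section{Proof of Theorem \ref{T2}}

Since $d$ and $\tilde d$ have no common zero, we can fix $\eps\in(0,\delta_1T]$ with $\eps^2\le\max\{d,\tilde d\}$ on $\oO$. Then
\[
\{d\ge\eps^2\}\cup\{\tilde d\ge\eps^2\}=\oO,\qquad \cK_\eps(d)\cup\cK_\eps(\tilde d)=\cK(d)\cup\cK(\tilde d).
\]
Both functions satisfy Condition \ref{C} and \eqref{used}, so \eqref{key} holds for each of them. The function $z$ is the same in both cases, because Step 1 does not involve the weight. Adding the two inequalities gives, for $\lambda\ge C(1+r^2)$,
\[
\int_{I\times\Omega}\big(e(z)+\lambda^{-1}|Pz|^2\big)\le Ce^{C\lambda}\int_{\cK(d)\cup\cK(\tilde d)}w^2+Ce^{-2c\lambda}E_* .
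\]
The computation of Step 5, with this inequality in place of \eqref{key}, completes the proof. \qed

\end{document}
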